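# Output-weighted data selection beyond the small-variance limit: dimension-free sample complexity through effective resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-weighted sampling trains a Gaussian process regression (GPR) surrogate $\bar y$ by reducing its predictive variance under the weight $p_x(x)/p_{\bar y}(\bar y(x))$. The usual justification of this weight assumes that the surrogate is already accurate everywhere, which in high dimensions can take exponentially many samples. We ask what the criterion achieves before that point. The answer is governed by the effective resistance $R$ between typical inputs and the inputs that produce the output of interest, in a medium whose conductivity is the weight of the exact map. For noise-free data and any map in the unit ball of the native space, we prove that the output log-pdf at resolution $\delta$ is correct to within $\varepsilon$ at all but $C\delta^{-8}(\varepsilon^{-4}+R\varepsilon^{-2})$ iterations. The constant $C$ is absolute, so the dimension does not enter, and $R$ can be polylogarithmic in the probability of the event. No method improves on the linear dependence on $R$. For a Gaussian kernel and Gaussian input in dimension $n$, we exhibit a class of maps for which output-weighted sampling needs polynomially many samples, while every design that ignores the outputs needs more than $2^n$.

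**Keywords:** Active learning; Extreme events; Likelihood ratio; Gaussian process regression; Effective resistance

## 1 Introduction

The statistics of extreme events depend on a small and unknown part of the input space. When evaluations are expensive and the input is high-dimensional, a surrogate cannot be made accurate everywhere. A sampling method has to find the relevant region while most of the space remains unexplored.

Output-weighted criteria were designed for this task [2, 3, 4]. They integrate the predictive variance against a likelihood ratio: the input probability density function (pdf) divided by the output pdf of the current surrogate. Sapsis and Blanchard [1] motivate this ratio by expanding the error of the output log-pdf for small predictive variance. They then describe the spatial error under the assumption that the criterion tends to zero. This leaves a circularity. The weight emphasizes the extreme events that the surrogate already predicts, and it is unclear why that should lead to the true ones. Gong and Pan [5] give numerical examples in which an important region is missed.

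Existing convergence theory does not resolve the issue. Consistency theorems for variance reduction [6] give no rates, and the argument in [3] uses an upper bound on the weight. Kanagawa and Hennig [7] obtain rates for data-dependent weights, but these deteriorate with the dimension and with the ratio of the largest weight to the smallest. The closest result is that of Qing, Moss and Sachs [8], for Boltzmann weights induced by the unknown function and noisy data. Their bound involves the information gain of the kernel and a factor exponential in the inverse temperature. For the likelihood ratio, such uniform comparisons of weights cost a power of the reciprocal probability of the event, as does direct Monte Carlo simulation.

In this work we replace that cost by an effective resistance, which can be exponentially smaller. We first show that the error measured under the surrogate's own weight controls the error of the true log-pdf. We then bound the number of iterations at which the sequential algorithm is inaccurate, with no dependence on the dimension or on the spectrum of the kernel. Two examples show that the advantage over output-independent criteria can be exponential and that the dependence on the resistance is optimal.

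Several ingredients have precedents. The likelihood ratio is the multicanonical weight of [9]. Reaching a rare set through overlapping distributions underlies subset simulation [10] and Markov chain decomposition [11]. Isoperimetry is used to turn local fitting errors into global ones in [12], and the relation between variance reduction and the squared residual kernel is central to [13].

## 2 Problem setup

The input $x\in\mathbb R^n$ has a known law $P$ with density $p_x$. The scalar map $y$ is unknown and can be evaluated without noise. We count only evaluations of $y$, and assume that integrals involving $P$ and the surrogate are computed exactly. As in [1], two pdfs are compared on a bounded interval $S_y$ through
$$
\mathbb D(p_1,p_2)=\int_{S_y}|\log p_1(s)-\log p_2(s)|\,ds .
$$

A surrogate need not have an output pdf, and uniformly close maps can have very different pdfs [14]. In implementations the pdf is obtained by kernel density estimation [3]. We therefore fix a resolution $0<\delta\le1$ and associate with every bounded map $f$ the smoothed pdf
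$$
q_f(s)=\frac1{2\delta}\int e^{-|s-f(x)|/\delta}\,dP(x). \tag{1}
$$
The function $\log q_f$ is $1/\delta$-Lipschitz. At resolution $\delta$ one can represent densities as small as $e^{-c/\delta}$, so the goal is a cost polynomial in $1/\delta$. We return to the exact pdf $p_y$ in Corollary 3.5. Throughout, $C$ and $c$ denote positive absolute constants.

### 2.1 Review of Gaussian process regression

Let $k$ be a fixed covariance kernel with reproducing kernel Hilbert space $\mathcal H_k$ and norm $\|\cdot\|$. Our standing assumptions are
$$
k(x,x)\le1,\qquad \|k(x,\cdot)-k(x',\cdot)\|\le\frac{|x-x'|}{\lambda},\qquad \|y\|\le1 .
$$
The kernel conditions hold for $k=\exp(-|x-x'|^2/2\lambda^2)$ and, with a suitable $\lambda$, for Matérn kernels of smoothness greater than one. Every element of the unit ball is then bounded by $1$ and is $1/\lambda$-Lipschitz.

Given a set of inputs $X$, let $\Pi$ be the orthogonal projection onto the span of $\{k(x_i,\cdot):x_i\in X\}$. The predictive mean, covariance and variance are
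$$
\bar y=\Pi y,\qquad \bar k(x,\cdot)=(I-\Pi)k(x,\cdot),\qquad \bar\sigma^2(x)=\bar k(x,x).
$$
Both $\bar y$ and the residual $\Delta=y-\bar y$ lie in the unit ball. Moreover,
$$
\Delta(x)=\langle y,\bar k(x,\cdot)\rangle,\qquad |\Delta(x)|\le\bar\sigma(x)\le1. \tag{2}
$$
Adding an input $h$ changes the variance to $\bar\sigma^2(x;h)$, where
$$
\bar\sigma^2(x)-\bar\sigma^2(x;h)=\frac{\bar k(x,h)^2}{\bar\sigma^2(h)}\ \ge\ \bar k(x,h)^2. \tag{3}
$$
The quotient is read as zero if $\bar\sigma(h)=0$.

### 2.2 Output-weighted criterion for data selection

The likelihood ratio of a map $f$ defines the measure
$$
d\mu_f(x)=\frac{p_x(x)}{q_f(f(x))}\,dx .
$$
The criterion called IVR-LW in [1, 3] selects $h$ to minimize $\int\bar\sigma^2(x;h)\,d\mu_{\bar y}(x)$. As in [3], we integrate over all inputs, so the algorithm does not depend on $S_y$.

Start from an arbitrary finite dataset. A subscript $N=0,1,\dots$ denotes quantities after $N$ iterations, with $\mu_N=\mu_{\bar y_N}$ and $q_N=q_{\bar y_N}$. The largest available gain is
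$$
G_N=\sup_h\int\big[\bar\sigma_N^2(x)-\bar\sigma_N^2(x;h)\big]\,d\mu_N(x).
$$
We allow inexact optimization: the next input may be any point whose gain is at least $G_N/2$.

We also need the law of the input conditioned on the output being $s$ at resolution $\delta$:
$$
d\pi_s^f(x)=\frac{e^{-|s-f(x)|/\delta}}{2\delta\,q_f(s)}\,dP(x).
$$

**Lemma 2.1.** *Let $|f|,|g|\le1$.*

1. *If $\varphi>0$ and $\log\varphi$ is $1/\delta$-Lipschitz, the probability measure proportional to $\varphi(f)P$ is at most $\mu_f/2\delta$. In particular, $P\le\mu_f/2\delta$ and $\pi_s^f\le\mu_f/2\delta$ for every $s$.*
2. *$\mu_f(\mathbb R^n)\le17$.*
3. *If $|f-g|\le\delta$ everywhere, then $q_f\le e\,q_g$, $\mu_f\le e^2\mu_g$ and $\pi_s^f\le e^2\pi_s^g$.*

**Proof:** Integrating $\varphi(f(x'))\ge\varphi(v)e^{-|v-f(x')|/\delta}$ over $x'$ gives $\int\varphi(f)\,dP\ge2\delta\,\varphi(v)q_f(v)$. Taking $v=f(x)$ proves the first claim.

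For the second, cover $[-1,1]$ by at most $3/\delta$ intervals $J$ of length $\delta$. On $J$ we have $q_f\ge P[f\in J]/(2e\delta)$, so $\mu_f[f\in J]\le2e\delta$. The total mass is at most $6e<17$.

For the third, replacing $f$ by $g$ changes the integrand of (1) by a factor between $1/e$ and $e$. The stated bounds follow from this and the Lipschitz property of $\log q_g$. ∎

Thus a single measure of bounded mass dominates the conditional laws of all output levels, however rare they are.

### 2.3 Effective resistance of an output level

**Definition 2.2.** *The resistance $R(s)=R_y(s)$ of the level $s$ is the smallest constant such that every bounded Lipschitz function $u$ satisfies*
$$
\Big(\int u\,d\pi_s^y\Big)^2\le R(s)\,\mathcal E(u),\qquad 
\mathcal E(u)=\int u^2\,dP+\lambda^2\int|\nabla u|^2\,d\mu_y. \tag{4}
$$

This is the variational form of effective resistance, familiar from electrical networks [15]. A unit current is injected according to $\pi_s^y$, flows through a medium of conductivity $\lambda^2p_x/q_y(y)$, and leaks to ground with conductance $p_x$. The resistance is a property of the exact map, and the algorithm does not need to know it.

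Taking $u=1$ gives a lower bound, and the Cauchy–Schwarz inequality in $L^2(P)$ gives an upper bound:
$$
1\le R(s)\le\frac1{2\delta\,q_y(s)}. \tag{5}
$$
The upper bound is the Monte Carlo scale and makes no use of the gradient term. It suffices to test (4) with $u\ge0$, so Lemma 2.1 also gives
$$
R_f(s)\le e^6R_g(s)\quad\text{if }|f-g|\le\delta. \tag{6}
$$

## 3 Non-asymptotic bounds for the output pdf

We begin with a fixed dataset. Both error quantities in the next theorem are measured under the weight of the *surrogate*, and no uniform smallness of $\bar\sigma$ is assumed.

**Theorem 3.1.** *For any dataset, put*
$$
\alpha=\delta^{-3/2}\Big(\int\Delta^2\,d\mu_{\bar y}\Big)^{1/2},\qquad 
\beta=\delta^{-1}\mu_{\bar y}\big[|\Delta|>\delta\big]^{1/2}.
$$
*Then for every $s\in\mathbb R$,*
$$
\log q_{\bar y}(s)-\log q_y(s)\le\alpha. \tag{7}
$$
*Moreover, whenever the right-hand side is at most $1$,*
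$$
|\log q_{\bar y}(s)-\log q_y(s)|\le8\alpha+10\beta\sqrt{R(s)}. \tag{8}
$$

**Proof:** By the triangle inequality, Jensen's inequality and $\pi_s^{\bar y}\le\mu_{\bar y}/2\delta$,
$$
\frac{q_y(s)}{q_{\bar y}(s)}\ge\int e^{-|\Delta|/\delta}\,d\pi_s^{\bar y}
\ge\exp\Big(-\frac1\delta\Big(\int\Delta^2\,d\pi_s^{\bar y}\Big)^{1/2}\Big)\ge e^{-\alpha}.
$$
This proves (7).

Now suppose that $\eta=4\alpha+5\beta\sqrt{R(s)}\le1/2$. Then $\alpha\le1$, so (7) gives $q_{\bar y}\le e\,q_y$ on the whole line. For $x$ in the set $A=\{|\Delta|\le2\delta\}$,
$$
q_{\bar y}(\bar y(x))\le e^2q_{\bar y}(y(x))\le e^3q_y(y(x)).
$$
Consequently,
$$
\mu_y\le e^3\mu_{\bar y}\quad\text{on }A. \tag{9}
$$

Outside $A$ the two weights may differ by an exponentially large factor. We avoid comparing them there by using the cutoff
$$
u=\min\{(|\Delta|/\delta-1)_+,\,1\}.
$$
It equals $1$ outside $A$ and vanishes where $|\Delta|\le\delta$. Its gradient is at most $1/(\lambda\delta)$ in norm and vanishes almost everywhere outside the layer $\{\delta<|\Delta|<2\delta\}$. This layer lies in $A$. Using (9) there, and $P\le\mu_{\bar y}/2\delta$ for the first term of $\mathcal E$, we obtain
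$$
\mathcal E(u)\le\Big(\frac1{2\delta}+\frac{e^3}{\delta^2}\Big)\mu_{\bar y}\big[|\Delta|>\delta\big]\le25\beta^2 .
$$
The definition of the resistance therefore gives
$$
\pi_s^y(A^c)\le\int u\,d\pi_s^y\le5\beta\sqrt{R(s)}.
$$
On $A$, the bounds $\pi_s^y\le\mu_y/2\delta$ and (9) give
$$
\frac1\delta\int_A|\Delta|\,d\pi_s^y\le\frac1\delta\Big(\frac{e^3}{2\delta}\int\Delta^2\,d\mu_{\bar y}\Big)^{1/2}\le4\alpha .
$$
Combining the last two estimates,
$$
\frac{q_{\bar y}(s)}{q_y(s)}\ge\int_Ae^{-|\Delta|/\delta}\,d\pi_s^y\ge1-\eta\ge e^{-2\eta}.
$$
Together with (7), this proves (8). ∎

The two bounds have different meanings. By (7), a surrogate with small weighted error cannot overstate the density of any output level, whatever the map. It can only miss extreme events, and (8) shows that a substantial miss requires a large resistance. The reason is that current leaving a missed region must either leak to ground or cross a layer where the surrogate is slightly wrong. The surrogate's own weight detects both.

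**Corollary 3.2.** *For every dataset,*
$$
\mathbb D(q_y,q_{\bar y})\le\frac{18}{\delta^3}\Big(\int_{S_y}\sqrt{R(s)}\,ds\Big)
\Big[\int\frac{p_x(x)}{q_{\bar y}(\bar y(x))}\,\bar\sigma^2(x)\,dx\Big]^{1/2}.
$$

**Proof:** By Chebyshev's inequality and $R\ge1$,
$$
8\alpha+10\beta\sqrt{R(s)}\le18\,\delta^{-2}\Big(R(s)\int\Delta^2\,d\mu_{\bar y}\Big)^{1/2}. \tag{10}
$$
If the right-hand side is at most $1$, apply (8). Otherwise use $|\log q_{\bar y}-\log q_y|\le1/\delta$, which follows from $|\Delta|\le1$. In both cases the error at $s$ is at most $1/\delta$ times the right-hand side of (10). Use (2) and integrate over $s$. ∎

This is a non-asymptotic counterpart of the inequality from which IVR-LW is obtained in [1]. We do not rely on the expansion used there. Its step removing the derivative of the Dirac mass omits the $s$-derivative of the mean residual on the contour $\bar y=s$, a term that smoothing allows us to control.

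### 3.1 Convergence of the sampling algorithm

In high dimensions the weighted variance in Corollary 3.2 may decrease very slowly. We therefore work with the one-step gain, which already controls the residual.

**Lemma 3.3.** *At every iteration,*
$$
\int\Delta_N^2\,d\mu_N\le\sqrt{17G_N},\qquad \mu_N\big[|\Delta_N|>\delta\big]\le G_N/\delta^4 .
$$

**Proof:** By (3), for every $h$,
$$
\int\bar k_N(x,h)^2\,d\mu_N(x)\le G_N. \tag{11}
$$
For a measurable set $B$, define the operator $T=\int_B\bar k_N(x,\cdot)\otimes\bar k_N(x,\cdot)\,d\mu_N(x)$ on $\mathcal H_k$. We use (2) and bound the operator norm by the Hilbert–Schmidt norm:
$$
\int_B\Delta_N^2\,d\mu_N=\langle y,Ty\rangle
\le\Big(\int_B\int_B\bar k_N(x,h)^2\,d\mu_N(x)\,d\mu_N(h)\Big)^{1/2}
\le\sqrt{G_N\,\mu_N(B)} .
$$
The choice $B=\mathbb R^n$ gives the first claim. For $B=\{|\Delta_N|>\delta\}$ the left-hand side is at least $\delta^2\mu_N(B)$, which gives the second. ∎

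We can now prove the main result.

**Theorem 3.4.** *For output-weighted sampling, put $\gamma_N=G_N/\delta^6$. Then*
$$
\sum_{N\ge0}\gamma_N\le504\,\delta^{-8}. \tag{12}
$$
*For every $N$ and $s$ for which the right-hand side is at most $1$,*
$$
|\log q_N(s)-\log q_y(s)|\le18\gamma_N^{1/4}+10\sqrt{R(s)\gamma_N}. \tag{13}
$$
*Consequently, if $R=\sup_{s\in S_y}R(s)$ and $0<\varepsilon\le1$, then*
$$
\#\Big\{N:\ \sup_{s\in S_y}|\log q_N(s)-\log q_y(s)|>\varepsilon\Big\}
\le\frac C{\delta^8}\Big(\frac1{\varepsilon^4}+\frac R{\varepsilon^2}\Big). \tag{14}
$$

**Proof:** The gains do not telescope, because the weight changes. We divide the iterations into epochs during which it changes little. Let $N_0=0$, and let $N_{i+1}$ be the first $N>N_i$ with $\|\bar y_N-\bar y_{N_i}\|>\delta$, or $\infty$ if there is none.

The surrogates are projections of $y$ onto increasing subspaces. Their increments are therefore orthogonal, with squared norms summing to at most $1$. Hence there are at most $1+\delta^{-2}\le2\delta^{-2}$ epochs.

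For $N_i\le N<N_{i+1}$ we have $|\bar y_N-\bar y_{N_i}|\le\delta$ everywhere, so $\mu_N\le e^2\mu_{N_i}$. It follows that
$$
\sum_{N_i\le N<N_{i+1}}G_N\le2e^2\sum_{N_i\le N<N_{i+1}}\int(\bar\sigma_N^2-\bar\sigma_{N+1}^2)\,d\mu_{N_i}\le34e^2<252 .
$$
Summing over the epochs proves (12).

Lemma 3.3 gives $\alpha\le(17\gamma_N)^{1/4}$ and $\beta\le\sqrt{\gamma_N}$, so (13) follows from (8). Finally, by (13), every iteration counted in (14) has
$$
\gamma_N>\min\{(\varepsilon/36)^4,\ \varepsilon^2/(400R)\}.
$$
The number of such iterations is bounded using (12). ∎

The algorithm knows $G_N$ to within a factor of two, so it can identify a good iterate. Among the first $N$ iterates, the one with the smallest realized gain satisfies
$$
|\log q(s)-\log q_y(s)|\le C\Big(\delta^{-2}N^{-1/4}+\delta^{-4}\sqrt{R(s)/N}\Big),
$$
where $q$ is its smoothed pdf. This holds simultaneously at all levels where the right-hand side is at most $1$.

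The next statement removes the smoothing from the target. It also verifies, for the smoothed weight, the hypothesis of the convergence theorem in [1, Section 3.2].

**Corollary 3.5.** *(a) Suppose that $y$ has a pdf $p_y$, positive on $S_y$, and that for some $H\ge1$,*
$$
1-H|t-s|\le\frac{p_y(t)}{p_y(s)}\le e^{H|t-s|}\qquad(s\in S_y,\ t\in\mathbb R).
$$
*Let $0<\varepsilon\le1$ and $\delta=\varepsilon/2H$. Then $\mathbb D(p_y,q_N)\le2\varepsilon|S_y|$ at all but $C(H/\varepsilon)^8(\varepsilon^{-4}+R\varepsilon^{-2})$ iterations.*

*(b) For every $y$ in the unit ball and every $\delta$, we have $\int\bar\sigma_N^2\,d\mu_N\to0$.*

**Proof:** (a) Integrating the assumed inequalities against the smoothing kernel gives
$$
1-H\delta\le\frac{q_y(s)}{p_y(s)}\le\frac1{1-H\delta}.
$$
Thus $|\log q_y-\log p_y|\le\varepsilon$ on $S_y$, and (14) applies.

(b) The projections converge strongly, so $\bar k_N$ converges pointwise to a continuous kernel $\bar k_\infty$. The last epoch is infinite, and during it $\mu_N$ is within a factor $e^2$ of a fixed finite measure equivalent to $P$. Since $G_N\to0$, (11) shows that $\bar k_\infty(\cdot,h)$ vanishes on the support of $P$ for every $h$. Hence $\bar\sigma_N\to0$ on that support, and dominated convergence gives the claim. ∎

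Two variants follow from the same estimates.

*Gaussian smoothing.* Suppose the weight is computed with a Gaussian kernel of bandwidth $\delta$. That kernel is at most twice the one in (1), so the new weight is at least $\mu_f/2$. Its mass is bounded by the argument of Lemma 2.1, and it changes by a factor of at most $e^2$ when $f$ moves by $\delta^2/2$ within the unit ball. Using epochs of that size gives (14), for the same pdfs $q_N$, with $\delta^{-10}$ in place of $\delta^{-8}$.

*Random selection.* Suppose the next input $h$ is drawn from the normalized measure $\mu_N$. The increment $\bar y_{N+1}-\bar y_N$ equals $\Delta_N(h)$ at $h$, so its norm is at least $|\Delta_N(h)|$. As in mistake bounds for online learning, orthogonality gives $\sum_N\mathbb E\int\Delta_N^2\,d\mu_N\le17$. By (8) and (10), the expected number of iterations counted in (14) is then at most $CR\,\delta^{-4}\varepsilon^{-2}$.

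### 3.2 The case of extreme events connected to the bulk

It remains to identify when the resistance is far below the Monte Carlo scale in (5). The first condition is that typical inputs can be moved to extreme ones through the conditional laws. Note that $P=\int\pi_r^y\,q_y(r)\,dr$ is itself a mixture of these laws.

**Proposition 3.6.** *Let $(X_t)_{0\le t\le1}$ be a random absolutely continuous path with $X_0\sim P$ and $X_1\sim\pi_s^y$. Suppose that the law of each $X_t$ is a mixture of the measures $\pi_r^y$, $r\in\mathbb R$. Then*
$$
R(s)\le1+\frac{\ell^2}{2\delta\lambda^2},\qquad \ell=\int_0^1\big(\mathbb E|\dot X_t|^2\big)^{1/2}dt .
$$

**Proof:** By Lemma 2.1, the law of $X_t$ is at most $\mu_y/2\delta$. In particular, a Lipschitz function $u$ is almost surely differentiable at $X_t$ for almost every $t$. The chain rule gives
$$
\Big|\int u\,d\pi_s^y\Big|\le|\mathbb Eu(X_0)|+\int_0^1\mathbb E\big[|\nabla u(X_t)|\,|\dot X_t|\big]dt
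\le\|u\|_{L^2(P)}+\frac{\ell}{\sqrt{2\delta}}\|\nabla u\|_{L^2(\mu_y)} .
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

This is Thomson's principle [15] applied to the flow of $X_t$. The bound depends on the distance travelled and not on the probability of the destination. The paths may branch, so several extreme-event mechanisms are allowed.

The second condition concerns exceedance sets. Write $F(t)=P[y>t]$ and $P_t=P[\,\cdot\mid y>t]$.

**Proposition 3.7.** *Suppose that $F(s)>0$ and that*

- *(i) $\operatorname{Var}_{P_t}u\le\kappa\lambda^2\int|\nabla u|^2\,dP_t$ for all $t\le s$ and all bounded Lipschitz $u$;*
- *(ii) $F(t)\le2e^{(t'-t)/2\delta}F(t')$ for all $t\le t'\le s$.*

*Then $\delta q_y(s)\le2F(s)$, and*
$$
\sqrt{R(s)}\le\frac{2F(s)}{\delta\,q_y(s)}\Big(1+9\sqrt{\kappa/\delta^3}\Big). \tag{15}
$$

**Proof:** Define
$$
\varphi_t(v)=e^{-(t-v)_+/\delta}=\int_0^\infty\mathbf 1\{v>t-\delta r\}\,e^{-r}dr .
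$$
For $t\le s$, condition (ii) gives
$$
\int\varphi_t(y)\,dP=\int_0^\infty F(t-\delta r)e^{-r}dr\le4F(t). \tag{16}
$$
Since $e^{-|s-v|/\delta}\le\varphi_s(v)$, this proves the first claim. Since $\mathbf 1\{v>t\}\le\varphi_t(v)$, Lemma 2.1 and (16) also give $P_t\le2\mu_y/\delta$.

Let $u\ge0$ with $\mathcal E(u)\le1$, and put $m(t)=\int u\,dP_t$. By (i), $\operatorname{Var}_{P_t}u\le2\kappa/\delta$ for $t\le s$. By (ii), $P_t\le4P_{t-\delta}$. Therefore
$$
|m(t)-m(t-\delta)|\le2\big(\operatorname{Var}_{P_{t-\delta}}u\big)^{1/2}\le2\sqrt{2\kappa/\delta}.
$$
After at most $3/\delta$ such steps the level is below $-1$, where $P_t=P$ and $m(t)\le1$. Hence $m(t)\le1+9\sqrt{\kappa/\delta^3}$ for all $t\le s$. Finally,
$$
2\delta q_y(s)\int u\,d\pi_s^y\le\int u\,\varphi_s(y)\,dP=\int_0^\infty m(s-\delta r)F(s-\delta r)e^{-r}dr,
$$
and (16) gives (15). ∎

By the Brascamp–Lieb inequality [16], a Gaussian law with covariance $\Lambda$, conditioned on a convex set, has Poincaré constant at most $\|\Lambda\|_{\rm op}$. For Gaussian input and convex exceedance sets, (i) therefore holds with $\kappa=\|\Lambda\|_{\rm op}/\lambda^2$. For a Karhunen–Loève input this constant does not depend on the number of modes.

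Condition (ii) says that $\delta$ resolves the decay of the tail. Consider a tail whose hazard rate $-(\log F)'$ is of order $H$, and take $\delta$ to be a small multiple of $1/H$. Then (15) gives $R=O(1+\kappa H^3)$. The cost (14) is polynomial in $H$, although the probabilities involved are exponentially small in $H$.

## 4 Analytical illustration

We consider two examples. The first compares IVR-LW with the baselines of [1], uncertainty sampling and input-weighted variance reduction. With a fixed kernel, both baselines select their inputs without using the outputs. The second example shows that the resistance cannot be removed from (14).

### 4.1 High-dimensional ridge under Gaussian input

Let $k(x,x')=e^{-|x-x'|^2/2}$ and $P=\mathcal N(0,n^{-2}I_n)$. Put
$$
\delta=n^{-5},\qquad a=\frac1{20\sqrt n},\qquad S_y=[3a,\,3.5a].
$$
Let $\mathcal F_n$ be the set of maps with $\|y\|\le1$ and $\sup_{S_y}R_y\le C_0n^{14}$, where $C_0$ is a sufficiently large absolute constant.

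**Theorem 4.1.** *The following hold for all large $n$.*

*(a) For every $y\in\mathcal F_n$ and $0<\varepsilon\le1$, output-weighted sampling has $\mathbb D(q_y,q_N)\le\varepsilon|S_y|$ at all but $Cn^{54}\varepsilon^{-4}$ iterations.*

*(b) For every set $X$ of at most $2^n$ inputs, there are $y,\tilde y\in\mathcal F_n$ that agree on $X$ and satisfy $\log q_y-\log q_{\tilde y}\ge2n^4$ on $S_y$. Any estimate based on the values on $X$ therefore has $\mathbb D$-error at least $n^4|S_y|$ for one of them.*

**Proof:** Part (a) is (14). For (b), we construct two ridges that differ only far from the origin, and orient them so that $X$ cannot distinguish them.

*The ridges.* Define
$$
\Psi_1(v)=\min\{1+v,\ 9-v\}_+,\qquad \Psi_2(v)=\min\{1+v,\ \tfrac{3+v}2,\ 9-v\}_+ .
$$
These functions are log-concave and $1$-Lipschitz, and they agree for $v\le1$. For $2<b<4$, they first reach the value $b$ at $v_1(b)=b-1$ and $v_2(b)=2b-3$, respectively.

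For a unit vector $\theta$, let $x_\perp$ be the component of $x$ orthogonal to $\theta$, and set
$$
y_{i,\theta}(x)=\frac a{\sqrt{2\pi}}\int\Psi_i(r/n)\,k(x,r\theta)\,dr=\phi_i(x\cdot\theta)\,e^{-|x_\perp|^2/2}.
$$
Here $\phi_i$ is the convolution of $a\Psi_i(\cdot/n)$ with the standard normal density, so $|\phi_i(t)-a\Psi_i(t/n)|\le a/n$. Young's inequality gives $\|y_{i,\theta}\|^2\le a^2n\int\Psi_1^2<1/4$. By Prékopa's theorem [17], which states that marginals of log-concave functions are log-concave, $y_{i,\theta}$ is log-concave. Condition (i) of Proposition 3.7 therefore holds with $\kappa=n^{-2}$.

*Their tails.* Let $F_i(t)=P[y_{i,\theta}>t]$. The variable $v=x\cdot\theta/n$ has law $\mathcal N(0,n^{-4})$. It is independent of $|x_\perp|$, which tends to zero in probability. In particular, $y_{i,\theta}/a\to1$ in probability, so $F_i(a/2)\ge1/2$ for large $n$.

Fix $b\in(2,4)$. The event $y_{i,\theta}>ab$ implies $v\ge v_i(b-1/n)$. Conversely, for small fixed $\eta>0$ and large $n$, it occurs whenever $v-v_i(b)\in[\eta,2\eta]$ and $|x_\perp|$ is below a small constant depending on $\eta$. Gaussian tail estimates give
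$$
-n^{-4}\log F_i(ab)\longrightarrow v_i(b)^2/2. \tag{17}
$$
By monotonicity, the convergence is uniform on compact subsets of $(2,4)$.

*Their resistance.* By Prékopa's theorem again, $L(w)=-\log F_i(ae^w)$ is convex. It is also nonnegative and nondecreasing, and we have just shown that
$$
L(\log\tfrac12)\le\log2,\qquad L(\log3)\ge cn^4,\qquad L(\log3.75)\le Cn^4 .
$$
Its slope is therefore at most $Cn^4$ for $w\le\log3.5$, and at least $cn^4$ for $w\ge\log3$.

The upper slope bound gives, for $a/2\le t\le t'\le3.5a$ and large $n$,
$$
\log\frac{F_i(t)}{F_i(t')}\le\frac{Cn^4}{a}(t'-t)\le\frac{t'-t}{2\delta}.
$$
Together with $F_i(a/2)\ge1/2$, this proves condition (ii) for every $s\in S_y$.

The lower slope bound gives $F_i(s+\delta)\le(1-cn^{-1/2})F_i(s)$ on $S_y$. Restricting the integral (1) to $\{s<y_{i,\theta}\le s+\delta\}$ and using the first claim of Proposition 3.7, we obtain
$$
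cn^{-1/2}F_i(s)\le\delta\,q_{y_{i,\theta}}(s)\le2F_i(s). \tag{18}
$$
Now (15) yields $R_{y_{i,\theta}}\le Cn^{14}$ on $S_y$. Since $v_2(b)^2-v_1(b)^2\ge5$ for $b\ge3$, equations (17) and (18) also yield
$$
\log q_{y_{1,\theta}}-\log q_{y_{2,\theta}}\ge\big(\tfrac52-o(1)\big)n^4\quad\text{on }S_y. \tag{19}
$$

*A direction hidden from $X$.* Take a maximal $1/8$-separated subset of the unit sphere. The balls of radius $1/4$ around its points cover the shell $7/8\le|x|\le9/8$. Comparing volumes shows that it has at least $4^n$ points for large $n$. Keep exactly $4^n$ of them.

Let $g_\theta=y_{1,\theta}-y_{2,\theta}$, so that $\|g_\theta\|\le1$. This function involves only the kernels $k(\cdot,r\theta)$ with $n\le r\le9n$. For such $r,r'$ and distinct directions,
$$
|r\theta-r'\theta'|^2=(r-r')^2+rr'|\theta-\theta'|^2\ge n^2/64 .
$$
Thus $|\langle g_\theta,g_{\theta'}\rangle|\le Cne^{-n^2/128}$, and the Gram matrix of the $g_\theta$ has norm at most $2$ for large $n$. The projection $\Pi$ associated with $X$ has rank at most $2^n$, so
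$$
\sum_\theta\|\Pi g_\theta\|^2=\operatorname{tr}\Big(\Pi\sum_\theta g_\theta\otimes g_\theta\Big)\le2^{n+1}.
$$
Some direction therefore has $\|\Pi g_\theta\|^2\le2^{1-n}\le\delta^2$.

For this direction, take $y=y_{1,\theta}$ and $\tilde y=y_{2,\theta}+\Pi g_\theta$. Their difference is $(I-\Pi)g_\theta$, which vanishes on $X$. Both lie in the unit ball, and (6) shows that both belong to $\mathcal F_n$. By Lemma 2.1, $\log q_{\tilde y}$ differs from $\log q_{y_{2,\theta}}$ by at most $1$. Equation (19) now proves (b). ∎

The gap is not caused by smoothing. By (17) and $|\tilde y-y_{2,\theta}|\le\delta$, the exact exceedance probabilities of $y$ and $\tilde y$ also differ by a factor exponential in $n^4$.

### 4.2 Isolated extreme event

Let $n=1$, and take the Matérn kernel $k(x,x')=(1+|x-x'|)e^{-|x-x'|}$, for which $\lambda=1$. Its native space contains all smooth compactly supported functions. Fix such a function $\psi$, supported in $(0,1)$, with $\|\psi\|=1$ and with a constant value $s_0>0$ on $[1/4,3/4]$.

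**Theorem 4.2.** *Let $M$ be a positive integer with $2M\le e^{s_0/\delta-3}$, and let $P$ be uniform on $[0,M]$. Consider any method, possibly adaptive and randomized, that uses at most $M/4$ evaluations. There is a map with $\|y\|\le1$ and $R_y(s_0)\le2M$ for which its estimate of $\log q_y(s_0)$ has error greater than $1$ with probability at least $3/8$.*

**Proof:** Take $y_0=0$ and $y_j=\psi(\cdot-j+1)$ for $1\le j\le M$. We have $R_{y_0}(s_0)=1$, because $\pi_{s_0}^{y_0}=P$. For $j\ge1$,
$$
q_{y_j}(s_0)\ge\frac1{4\delta M}\ge e^3q_{y_0}(s_0),
$$
and (5) gives $R_{y_j}(s_0)\le2M$.

Run the method on $y_0$. Some interval $(j-1,j)$ is visited with probability at most $1/4$. When it is not visited, the run on $y_j$ with the same random choices returns the same estimate. That estimate cannot be within $1$ of both log-densities. The two failure probabilities therefore sum to at least $3/4$. ∎

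Thus order $R$ evaluations are necessary for the class of maps with resistance at most $R$, for values of $R$ up to an exponential in $1/\delta$. At fixed accuracy, IVR-LW matches this bound up to a factor polynomial in $1/\delta$.

## 5 Conclusions

We have shown that output-weighted sampling can recover the tails of the output pdf long before the surrogate is globally accurate. The error under the surrogate's own weight always limits overestimation of the pdf, and it limits underestimation through an effective resistance. The resulting sample bound is independent of the input dimension, and its linear dependence on the resistance is optimal. When extreme events are connected to typical inputs, the cost can be polylogarithmic in their probability and exponentially smaller than that of any output-independent design.

The analysis assumes noise-free data, a fixed kernel and exact surrogate integrals. The powers of $\delta$ and $\varepsilon$ are not claimed to be sharp, and they are too large to predict practical sample sizes. We have not treated the B criterion of [1], whose weight vanishes where the output pdf is flat. Extending the resistance bound to that criterion and to noisy observations remains open.
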